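# Fixed-Time Extremum Seeking in the Original Time Scale: The Sharp Tradeoff Between Time, Accuracy, and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking controllers for general nonlinear plants run more slowly than the plant, so their fixed-time guarantees hold only after time is rescaled. We determine what can be achieved in the original time scale when the unknown plant is real analytic. Suppose that the plant has $p$ states, its linearizations have damping ratio at least $\zeta$, and the measurement error is at most $e^{-B}$. We prove that the smallest distance $\nu$ to the optimal input that a causal controller can guarantee from time $T\ge1$ onward satisfies, for large $B$,

$$
\log\frac1\nu\asymp\min\{B,(T^\beta B)^\gamma\},\qquad \beta=\frac{\pi}{2\arcsin\zeta},\qquad \gamma=\frac{p}{p+\beta(p-1)} .
$$

Thus any deadline and any accuracy can be met, however slow the plant is, and the formula gives the sensor precision that is needed. The guarantee is attained by a sampled-data controller that requires no convexity, relative degree, or block structure. The matching impossibility result applies to every deterministic causal controller.

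## I. Introduction

Extremum seeking control (ESC) looks for the input that minimizes the steady-state output of an unknown stable plant. For general nonlinear plants, the theory rests on letting the plant settle. Averaging-based designs use a dither that is slow relative to the plant [2], [3]. Sampled-data designs hold each input for a long waiting time [4], [5].

Poveda and Krstić [1] introduced controllers whose convergence time can be prescribed for static maps. For dynamic plants, their bound becomes $T/\varepsilon_0$, where the small parameter $\varepsilon_0$ depends on the plant and on the required accuracy. They point to the unknown speed of the plant as the obstacle to assigning a time in the original scale. The unbiased designs of [6] show a similar gap, with prescribed-time convergence for static maps and exponential convergence under time-scale separation for dynamic plants.

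This separation has been removed for structured plants. Examples are Wiener and Hammerstein systems with partly known dynamics [7]–[9], and systems whose input acts directly on the derivative of the cost [10], [11]. For a general plant, however, a fast dither need not reveal a descent direction of the steady-state cost. This leaves the question of how fast any controller can be, and what limits it. We answer it for analytic plants.

### A. Contributions

1. We construct an estimator of the steady-state cost that needs only an arbitrarily short piece of a noisy step response, started from an unknown state (Theorem 1).
2. We obtain a controller that meets any prescribed time and accuracy in the original time scale, with a quantified noise margin (Theorem 2).
3. We prove that no controller does better, up to constant factors in $\log(1/\nu)$. This gives the formula in the abstract, which is our main result (Theorem 3). Its exponents depend only on the order and the damping ratio of the plant.

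It is classical that exact data on a short interval determine an analytic signal. To our knowledge, the noise margin and its optimality are new.

### B. Organization

Section II defines the problem. Sections III and IV present the estimator and the controller. Section V proves optimality and discusses related work, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathbb H=\{w\in\mathbb C:\operatorname{Re}w>0\}$. For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries. Fix integers $n,p\ge1$ and numbers $\zeta\in(0,1]$ and $M\ge1$. Positive constants $c,C$ depend only on $(n,p,\zeta,M)$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. Define

$$
\theta=\arcsin\zeta,\quad \beta=\frac{\pi}{2\theta}\ge1,\quad \frac1\gamma=1+\beta\Big(1-\frac1p\Big),\quad \Phi(b,\tau)=b\Big(1+\frac{b^{1-1/p}}{\tau}\Big)^{\beta}. \tag{1}
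$$

### B. Dynamical Systems and Controllers

We consider plants

$$
\dot x=f(x,z),\qquad y=h(x,z)+d(t), \tag{2}
$$

with state $x\in\Xi\subset\mathbb R^p$, input $z\in Z=[-1,1]^n$, and measurable noise satisfying $|d(t)|\le\delta$. Any other box of inputs can be rescaled to $Z$. Only $y$ is measured. For a constant input $z$, let $X(t;x,z)$ be the flow and let $Y(t)=h(X(t;x,z),z)$ be the noise-free step response.

**Assumption 1.** The set $\Xi$ is compact and forward invariant under every measurable input with values in $Z$. The functions $f,h$ extend holomorphically to the complex $1/M$-neighborhood of $\Xi\times Z$, where $|f|,|h|\le M$. □

**Assumption 2.** For each $z\in Z$ there is an equilibrium $\ell(z)\in\Xi$ such that $|X(t;x,z)-\ell(z)|\le Me^{-t/M}$ for all $x\in\Xi$ and $t\ge0$. Every eigenvalue $\lambda$ of $A(z)=\partial_xf(\ell(z),z)$ satisfies

$$-\operatorname{Re}\lambda\ge\max\{1/M,\ \zeta|\lambda|\}.\qquad\square$$

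**Assumption 3.** There is a point $z^*\in Z$, at distance at least $1/M$ from $\partial Z$, such that the steady-state cost $\phi(z)=h(\ell(z),z)$ satisfies $\phi(z)\ge\phi(z^*)+|z-z^*|^2/M$ on $Z$. □

Let $\mathcal P=\mathcal P(n,p,\zeta,M)$ be the class of these plants. The constants only quantify familiar hypotheses. Take any analytic plant with a compact invariant set and a continuous, uniformly globally asymptotically stable equilibrium manifold, as in [1, Sec. V]. If its Jacobians are Hurwitz and $\phi$ has a unique, interior, nondegenerate global minimizer, then by compactness it belongs to $\mathcal P$ for some $\zeta$ and $M$. The cost may have other local minima.

For plants in $\mathcal P$, the map $\ell$ is a uniform limit of continuous maps. Also $\|A(z)\|\le C$ and $|\det A(z)|\ge M^{-p}$, so $\|A(z)^{-1}\|\le C$. The implicit function theorem and Assumption 3 give

$$
\|\phi\|_{C^3(Z)}\le C,\qquad \nabla\phi(z^*)=0,\qquad \nabla^2\phi(z^*)\succeq (2/M)I. \tag{3}
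$$

A *controller* is any rule that chooses $z(t)\in Z$ from $t$ and the measurements $\{y(s):s<t\}$, and for which the closed loop always has a complete solution. This includes deterministic continuous-time, hybrid, and sampled-data designs of any dimension. We study

$$
\nu(T,\delta)=\inf_{\text{controllers}}\ \sup\,|z(t)-z^*|. \tag{4}
$$

The supremum runs over all plants in $\mathcal P$, initial states, noises, solutions, and times $t\ge T$ in the domain of the solution. As in [1, Thm. 3], the deadline concerns the input. The state then settles at its own rate.

### C. Step Responses in Complex Time

The damping ratio determines how far a step response extends into complex time. The damping bound may be attained and $A(z)$ may have Jordan blocks, so we use a slightly curved sector.

**Lemma 1.** There are constants $\rho,r>0$ and $L\ge1$, depending only on $\mathcal P$, such that the following hold for every plant in $\mathcal P$, every $x\in\Xi$, and every $z\in Z$.

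(a) $Y$ extends holomorphically to $\{\operatorname{Re}t>0,\ |\operatorname{Im}t|<\rho\}$, with $|Y|\le M$.

(b) With $\omega(w)=L+w^{1/\beta}+w^{1/(2\beta)}$, the function $Y\circ\omega$ extends holomorphically to $\mathbb H$, with modulus at most $M$.

(c) For each real $t\ge0$, the map $X(t;\cdot,z)$ is holomorphic on the complex ball of radius $r$ about $\ell(z)$. Its values lie within distance $1/(2M)$ of $\ell(z)$. □

*Proof:* Cauchy's existence theorem extends the trajectory to a disc of fixed radius about each real time. These extensions agree on overlaps, which proves (a).

For $0<\varepsilon\le\theta/4$, let $S_\varepsilon=\{t\ne0:|\arg t|<\theta-\varepsilon\}$. Each eigenvalue of $A=A(z)$ has $|\arg(-\lambda)|\le\pi/2-\theta$, so $\operatorname{Re}(\lambda t)\le-|t|\sin(\varepsilon)/M$ on $S_\varepsilon$. The Schur-form bound for matrix exponentials [12] gives

$$
\|e^{tA}\|\le C(1+|t|)^{p-1}e^{\max_\lambda\operatorname{Re}(\lambda t)}\le C\varepsilon^{1-p}e^{-c\varepsilon|t|},\qquad t\in S_\varepsilon .
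$$

Write $f(\ell(z)+v,z)=Av+\tilde f(v)$. Then $\tilde f(0)=0$ and $\|D\tilde f(v)\|\le C|v|$ for $|v|\le1/(2M)$. Consider the map

$$
v\mapsto e^{tA}v_0+\int_0^te^{(t-s)A}\tilde f(v(s))\,ds,
$$

with integration along the segment. We let it act on holomorphic functions of $(t,v_0)\in S_\varepsilon\times\{|v_0|<c_2\varepsilon^{2p-1}\}$ that are bounded by $c_1\varepsilon^p$. The norm of the kernel has integral at most $C\varepsilon^{-p}$. Hence the map is a contraction of this set if first $c_1$ and then $c_2$ are small, independently of $\varepsilon$. Its fixed point extends the flow, and the choice $\varepsilon=\theta/4$ proves (c).

By Assumption 2, the real trajectory lies in the ball of radius $c_2\varepsilon^{2p-1}$ at time $t_\varepsilon=C\log(1/\varepsilon)$. Thus $Y$ extends to each sector $t_\varepsilon+S_\varepsilon$, with $|Y|\le M$. The extensions agree, because any two sectors intersect in a convex set containing a real half-line.

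It remains to place $\omega(w)$ in one of these sectors. Write $w^{1/\beta}=se^{i\chi}$, where by symmetry $0\le\chi<\theta$. Take $\varepsilon=\theta/(4+4s)$ and $\theta'=\theta-\varepsilon$. Then $\omega(w)\in t_\varepsilon+S_\varepsilon$ exactly when

$$
(L-t_\varepsilon)\sin\theta'+s\sin(\theta'-\chi)+\sqrt s\,\sin(\theta'-\chi/2)>0 .
$$

Since $s\varepsilon\le1$, the left side is at least

$$L\sin(3\theta/4)-C-C\log(1+s)+\sqrt s\,\sin(\theta/4).$$

This is positive for all $s$ when $L$ is large. ∎

## III. Fixed-Time Estimation of the Steady-State Cost

To estimate $\phi(z)$ within $e^{-b}$, one could predict $Y$ up to a time of order $b$, when the transient has decayed. This would amplify the noise more than necessary. We predict only up to a time of order $b^{1-1/p}$ and cancel the rest of the transient with a filter computed from the data.

### A. Prediction of the Step Response

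We start from a classical interpolation formula; see [13].

**Lemma 2.** Let $0<a<w$ and $w_k=ak/m$ for $k=1,\dots,m$. Define

$$
\Pi_k(s)=\prod_{j\ne k}\frac{s-w_j}{s+w_j},\qquad c_k=\frac{4ww_k}{(w+w_k)^2}\,\frac{\Pi_k(w)}{\Pi_k(w_k)} .
$$

If $G$ is holomorphic on $\mathbb H$ and $|G|\le M$, then

$$
\Big|G(w)-\sum_kc_kG(w_k)\Big|\le Me^{-ma/w},\qquad \sum_k|c_k|\le6^m.\qquad\square
$$

*Proof:* Let $\Pi$ be the product over all $j$. The residues in $\mathbb H$ of

$$G(s)\,\frac{\Pi(w)}{\Pi(s)}\,\frac{2w}{s^2-w^2}$$

sum to $G(w)-\sum_k c_kG(w_k)$. Integrate along a vertical line, close the contour to the right, and let the line approach the imaginary axis. There $|\Pi|=1$, and the modulus of the last factor has integral $2\pi$. The error is therefore at most

$$M\Pi(w)\le Me^{-2\sum_kw_k/w}\le Me^{-ma/w}.$$

Finally,

$$|c_k|\le|\Pi_k(w_k)|^{-1}=\tfrac12\tbinom{m+k}{k}\tbinom mk\le2^{m+k}\tbinom mk ,$$

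and these bounds sum to at most $6^m$. ∎

**Lemma 3.** For all $\tau>0$ and $t,b\ge1$, there are finitely many times $t_k\in(0,\tau]$ and real weights $c_k$ such that every step response in $\mathcal P$ satisfies

$$
\Big|Y(t)-\sum_kc_kY(t_k)\Big|\le e^{-b},\qquad \log\sum_k|c_k|\le Cb(1+t/\tau)^\beta .\qquad\square
$$

*Proof:* If $t\le\tau$, use the sample $Y(t)$ itself. Otherwise let $\tau_0=2L+2$. We apply Lemma 2 with $m=\lceil(b+\log M)w/a\rceil$.

*Case 1: $\tau<t\le\tau_0$.* Take $G(w)=Y(\frac{2\rho}{\pi}\operatorname{arcsinh}w)$, which is holomorphic and bounded by $M$ on $\mathbb H$ by Lemma 1(a). Take $a=\sinh\frac{\pi\tau}{2\rho}$ and $w=\sinh\frac{\pi t}{2\rho}$. Then $w/a\le C/\tau$, so $\log\sum|c_k|\le Cb/\tau$. This case does not use $t\ge1$.

*Case 2: $\tau_0\le\tau<t$.* Take $G=Y\circ\omega$, $a=\omega^{-1}(\tau)$, and $w=\omega^{-1}(t)$. Then $a\ge(\tau/4)^\beta$ and $w\le t^\beta$, so $\log\sum|c_k|\le Cb(t/\tau)^\beta$.

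*Case 3: $\tau<\tau_0<t$.* Use Case 2 to predict $Y(t)$ from $(0,\tau_0]$ within $e^{-b-1}$. The absolute weights sum to at most $e^{b'}$, where $b'=Cbt^\beta$. Replace each sample after time $\tau$ by its prediction from Case 1, with error at most $e^{-b-b'-1}$. The total error is at most $e^{-b}$, and $\log\sum|c_k|\le Cbt^\beta/\tau$.

In Cases 1 and 3 we have $1/\tau\le C\tau^{-\beta}$. Together with $t\ge1$, this gives the claim. ∎

### B. Cancellation of the Transient

**Lemma 4.** Let $N\ge1$ be an integer, $D=N^p$, and $W=(4eM)^D$. For each plant in $\mathcal P$ and each $z\in Z$, there are real numbers $P_0,\dots,P_D$ with $\sum P_j=1$ and $\sum|P_j|\le W$ such that

$$
\Big|\sum_{j=0}^DP_jY(t+j/N)-\phi(z)\Big|\le2MW\Big(\frac Mr e^{-t/M}\Big)^N \tag{5}
$$

for all initial states and all $t\ge0$. □

*Proof:* Let $\lambda=(\lambda_1,\dots,\lambda_p)$ list the eigenvalues of $A(z)$, and set

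$$
P(s)=\sum_jP_js^j=\prod_{0<|\alpha|<N}\frac{s-e^{\alpha\cdot\lambda/N}}{1-e^{\alpha\cdot\lambda/N}} .
$$

This polynomial is real, has degree at most $D$, and satisfies $P(1)=1$. The absolute coefficients of each factor sum to at most

$$2/(1-e^{-|\alpha|/(MN)})\le4MN/|\alpha|.$$

For each $k<N$, at most $N^{p-1}$ multi-indices have $|\alpha|=k$. Since $\prod_{k=1}^{N-1}(4MN/k)\le(4eM)^N$, we obtain $\sum|P_j|\le W$.

Consider the holomorphic germs that vanish at $\ell(z)$, modulo those that vanish to order $N$. Composition with $X(1/N;\cdot,z)$ is a linear operator on this finite-dimensional space. It is block triangular with respect to degree, and its diagonal blocks are composition with $e^{A(z)/N}$. Its eigenvalues, with multiplicity, are therefore $e^{\alpha\cdot\lambda/N}$ for $0<|\alpha|<N$. By the Cayley–Hamilton theorem, $P$ annihilates this operator. Consequently,

$$
g(x)=\sum_jP_j\big(h(X(j/N;x,z),z)-\phi(z)\big)
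$$

vanishes to order $N$ at $\ell(z)$.

By Lemma 1(c), $g$ is holomorphic and bounded by $2MW$ on the ball of radius $r$. The Schwarz lemma on complex lines gives $|g(x)|\le2MW(|x-\ell(z)|/r)^N$. If $Me^{-t/M}<r$, evaluating $g$ at the state at time $t$ proves (5). Otherwise (5) follows from $|Y-\phi(z)|\le2M$. ∎

### C. Main Result for the Estimator

The filter $P$ depends on the unknown poles. The estimator does not try to identify them. Given $\tau>0$ and $b\ge1$, set

$$N=\lceil b^{1/p}\rceil,\qquad D=N^p,\qquad W=(4eM)^D,\qquad \eta=\frac{e^{-b}}{6W^2},\qquad t_0=C_0N^{p-1}.$$

Since $N,b\le D$, we can choose the constant $C_0\ge1$ so that $2M(Me^{-t_0/M}/r)^N\le\eta$ for every $b\ge1$. The estimator has two steps.

1. Hold the input at $z$ for a time $\tau$. Apply the weights of Lemma 3, designed for accuracy $\eta$, to the measured samples. This gives predictions $v_j$ of $Y(t_0+j/N)$ for $0\le j\le2D$.
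2. Return the value $\hat\phi$ from a solution of the linear program

$$
\min_{q\in\mathbb R^{D+1},\,\hat\phi\in\mathbb R}\ \max_{0\le i\le D}\Big|\sum_{j=0}^Dq_jv_{i+j}-\hat\phi\Big|\quad\text{subject to}\quad\sum_jq_j=1,\quad\sum_j|q_j|\le W. \tag{6}
$$

**Theorem 1.** There is a constant $C$ such that, if $\delta\le e^{-C\Phi(b,\tau)}$, then $|\hat\phi-\phi(z)|\le e^{-b}$ for every plant in $\mathcal P$, every initial state, and every $z\in Z$. □

*Proof:* We have $\log(1/\eta)\le Cb$, and all prediction times lie in $[1,Cb^{1-1/p}]$. By Lemma 3, the noise is amplified by at most $e^{C\Phi(b,\tau)}$. Taking a larger constant in the hypothesis therefore gives $|v_j-Y(t_0+j/N)|\le2\eta$.

By Lemma 4, the pair $(P,\phi(z))$ is feasible in (6), with value at most $3W\eta$. An optimal pair $(q,\hat\phi)$ does at least as well. Now consider

$$\Sigma=\sum_{i,j=0}^DP_iq_jv_{i+j}.$$

Summing first over $j$ gives $|\Sigma-\hat\phi|\le3W^2\eta$. Summing first over $i$ gives $|\Sigma-\phi(z)|\le3W^2\eta$. Hence $|\hat\phi-\phi(z)|\le6W^2\eta=e^{-b}$. ∎

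## IV. Fixed-Time Extremum Seeking for Dynamic Systems

### A. Newton-Based Controller

Fix a deadline $T>0$ and an accuracy $e^{-b}$ with $b\ge1$. Let $a_0\le1/e$ be a small constant, define probing amplitudes by $a_j=a_{j-1}^{3/2}$, and let $J$ be the first index with $a_J\le e^{-b}$.

The controller runs stages $j=0,\dots,J$. Stage $j$ lasts $T/(2(J-j+1)^2)$, and this time is divided equally among its calls to the estimator.

- **Stage 0.** Take a fixed finite grid that comes within $c_0a_0$ of every point of $Z$. Estimate $\phi$ on the grid with accuracy $c_0a_0^2$, and let $u_0$ be a point with the smallest estimate.
- **Stage $j\ge1$.** Estimate $\phi$ with accuracy $a_{j-1}^3$ at the points $u_{j-1}+a_{j-1}\alpha$, where $\alpha\in\mathbb Z_{\ge0}^n$ and $|\alpha|\le2$. Let $u_j$ minimize the unique quadratic polynomial that interpolates these estimates.

After stage $J$, the controller holds $z=u_J$. If a step is undefined or leaves $Z$, it holds $z=0$ instead. The proof below shows that this does not happen. No state reset is needed between experiments, because Theorem 1 holds from every state.

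### B. Main Result

**Theorem 2.** There are constants $a_0,c_0,C$ with the following property. For every $T>0$ and $b\ge1$, if

$$
\log\frac1\delta\ \ge\ C\,b\Big(1+\frac{b^{1-1/p}}{T}\Big)^{\beta}, \tag{7}
$$

then the controller guarantees $|z(t)-z^*|\le e^{-b}$ for all $t\ge T$, for every plant in $\mathcal P$ and every initial state. □

*Proof:* The stages take a total time of at most $\pi^2T/12<T$.

*Step 1:* Suppose that all estimates have the requested accuracy. We show that $|u_j-z^*|\le a_j$ for every $j$. By (3),

$$\phi(u_0)-\phi(z^*)\le Cc_0^2a_0^2+2c_0a_0^2\le a_0^2/M$$

when $c_0$ is small. Assumption 3 then gives $|u_0-z^*|\le a_0$.

Now suppose that $|u_{j-1}-z^*|\le a:=a_{j-1}$. The probing points lie within $3a$ of $z^*$, so they belong to $Z$ if $3a_0\le1/M$. Let $\hat Q$ be the interpolant, and let $Q$ be the second-order Taylor polynomial of $\phi$ at $z^*$. By (3), the quadratic $s\mapsto(\hat Q-Q)(u_{j-1}+as)$ is bounded by $Ca^3$ on a fixed unisolvent set. Its coefficients are therefore bounded by $Ca^3$, and so

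$$|\nabla\hat Q(z^*)|\le Ca^2,\qquad\|\nabla^2\hat Q-\nabla^2\phi(z^*)\|\le Ca .$$

For small $a_0$, this yields $\nabla^2\hat Q\succeq I/M$ and $|u_j-z^*|\le Ca^2\le a^{3/2}=a_j$.

*Step 2:* We check the noise condition of Theorem 1. Put $i=J-j$. Stage $j$ makes at most $C$ calls, each lasting at least $cT/(i+1)^2$. Since $\log(1/a_J)\le Cb$, each call requests an accuracy $e^{-b'}$ with $1\le b'\le Cb(2/3)^i$. The required value of $\log(1/\delta)$ is thus at most

$$C(2/3)^i(i+1)^{2\beta}\,\Phi(b,T)\le C\,\Phi(b,T),$$

which (7) supplies. ∎

### C. Discussion

Knowledge of the class $\mathcal P$ is needed only to obtain a noise margin. Without noise, Lemma 2 alone gives the following statement.

**Proposition 1.** Let $\delta=0$. For each $n$ and $T>0$, a single controller achieves $z(t)=z^*$ for all $t\ge T$ on every plant, of any order, with these properties: Assumption 1 holds for some $M$; $Y(t)\to\phi(z)$ uniformly on $\Xi\times Z$; and $\phi$ has a unique minimizer $z^*$ in $Z$. □

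*Proof:* Stage $k\ge1$ lasts $2^{-k}T$ and visits a grid of mesh $1/k$. At each grid point, predict $Y(T+k)$ by Lemma 2, using $G(w)=Y(\frac{2}{\pi k}\operatorname{arcsinh}w)$ and choosing $m$ so that $e^{-ma/w}\le1/k$. Lemma 1(a) uses only Assumption 1, so for $k\ge1/\rho$ the prediction error is at most $M/k$. The estimation errors for the continuous function $\phi$ thus tend to zero uniformly, and the best grid points converge to $z^*$. Apply their limit from time $T$ onward. ∎

## V. Fundamental Limits of Fixed-Time Extremum Seeking

### A. Qualitative Properties of the Test Plants

To limit all controllers, we construct a transient that stays below the noise until time $T$ but has a comparatively large limit. The construction needs poles whose integer combinations are well separated.

Let $p\ge2$, $\psi=\pi/2-\theta$, and $\varpi_j=2^{(j-1)/p}$ for $1\le j\le p$. Define $\mu=(\mu_1,\dots,\mu_p)$ and a real-linear functional $\sigma:\mathbb C\to\mathbb R$ as follows.

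- If $\zeta=1$, take $\mu_j=\varpi_j$ and $\sigma=\operatorname{Re}$.
- If $\zeta<1$, take $\mu_1=e^{i\psi}$ and $\mu_2=e^{-i\psi}$. Determine $\sigma$ by $\sigma(\mu_1)=\varpi_1$ and $\sigma(\mu_2)=\varpi_2$. Then $\sigma(1)>0$, and we take $\mu_j=\varpi_j/\sigma(1)$ for $j\ge3$.

Set

$$\Lambda=\{\alpha\cdot\mu:\alpha\in\mathbb Z_{\ge0}^p,\ \alpha\ne0\},\qquad \Gamma=\{0\}\cup\{w\ne0:|\arg w|\le\psi\}.$$

The cone $\Gamma$ is generated by $\mu_1$ and $\mu_2$, so each of its points is within distance $C$ of $\Lambda$. Moreover,

$$
|\sigma(k\cdot\mu)|=|k\cdot\varpi|\ge c\|k\|_\infty^{1-p},\qquad k\in\mathbb Z^p\setminus\{0\}. \tag{8}
$$

Indeed, $k\cdot\varpi$ is a nonzero algebraic integer in the degree-$p$ field $\mathbb Q(2^{1/p})$. The product of its $p$ conjugates is a nonzero integer, and each conjugate has modulus at most $C\|k\|_\infty$.

### B. Main Result

**Theorem 3.** Let $M\ge M_0(n,p,\zeta)$. There are constants $c,C>0$ such that, for all $T\ge1$ and $B\ge C$,

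$$
c\,\min\{B,(T^\beta B)^\gamma\}\ \le\ \log\frac1{\nu(T,e^{-B})}\ \le\ C\,\min\{B,(T^\beta B)^\gamma\}. \tag{9}
$$

□

*Proof:* For the first inequality, take $b=c\min\{B,(T^\beta B)^\gamma\}$ with $c\le1$. By (1),

$$\Phi(b,T)\le2^\beta\max\{b,\ b^{1/\gamma}T^{-\beta}\}\le2^\beta cB .$$

Thus (7) holds for small $c$, and $b\ge1$ for large $B$. Theorem 2 applies.

We prove the second inequality in four steps. In Steps 1–3, $p\ge2$ and the constants depend only on $p$ and $\zeta$.

*Step 1:* We bound an entire function on $\Gamma$ using its values on $\Lambda$.

**Lemma 5.** There is a constant $K$ such that, for every entire function $g$, every $w_0\in\Gamma$, and every integer $s\ge1$,

$$
|g(w_0)|\le K^{s^p}\sup_\Lambda|g|+2^{-s^p}\max_{|w-w_0|=Ks}|g(w)|.\qquad\square
$$

*Proof:* Choose $\mu_0\in\Lambda$ within distance $C$ of $w_0$. Consider the $m=s^p$ nodes $\mu_0+\alpha\cdot\mu$ with $\alpha\in\{0,\dots,s-1\}^p$. They belong to $\Lambda$ and lie within $C_1s$ of $w_0$. Label them $w_1,\dots,w_m$ in increasing order of $\sigma$. By (8), consecutive values of $\sigma$ differ by at least $cs/m$. Hence $|w_j-w_k|\ge c|j-k|s/m$, and

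$$
\prod_{j\ne k}|w_k-w_j|\ge(cs/m)^{m-1}(k-1)!\,(m-k)!\ge\Big(\frac{cs}{2e}\Big)^{m-1}.
$$

Each Lagrange basis polynomial therefore has modulus at most $C^{m-1}$ at $w_0$. For large $K$, the interpolant of $g$ at $w_0$ is bounded by $K^m\sup_\Lambda|g|$. Hermite's formula expresses the remainder as

$$
\frac1{2\pi i}\oint_{|w-w_0|=Ks}\ \prod_{j=1}^m\frac{w_0-w_j}{w-w_j}\ \frac{g(w)}{w-w_0}\,dw .
$$

If $K\ge3C_1$, each factor in the product has modulus at most $1/2$. ∎

*Step 2:* We combine this local bound with the maximum principle outside $\Gamma$.

**Lemma 6.** There is a constant $C_*$ with the following property. Let $B,T\ge1$, $0\le b\le B$, and $b_*=(T^\beta B)^\gamma$. Suppose that $g$ is entire, $|g(w)|\le e^{B+T|w|}$ on $\mathbb C$, and $|g|\le e^{-b}$ on $\Lambda$. Then

$$\log|g(0)|\le-b+C_*b_*.\qquad\square$$

*Proof:* Put

$$\kappa=\frac{\pi}{2(\pi-\psi)}=\frac{\beta}{1+\beta},\qquad R=\frac BT,\qquad s=\lceil C_2b_*^{1/p}\rceil,$$

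where $C_2\ge2$ is chosen below. By (1),

$$
BR^{-\kappa}=b_*^{1-\kappa/p}. \tag{10}
$$

If $Ks>R$, then (10) gives $B\le Cb_*$, and the claim follows from $\log|g(0)|\le B\le-b+2B$. Assume therefore that $Ks\le R$.

Define $V_0=0$ on $\Gamma$ and $V_0(w)=\operatorname{Re}\big((-w)^\kappa\big)$ elsewhere. By the choice of $\kappa$, this function is continuous, and it is positive and harmonic outside $\Gamma$. It is homogeneous of degree $\kappa$ and Lipschitz on the unit circle, so it is $\kappa$-Hölder. Let

$$V(w)=(5/\zeta)\operatorname{Re}w+C_3V_0(w).$$

On $\Gamma$, the first term is at least $5|w|$. By compactness, we can choose $C_3$ so that $V\ge4$ on $1\le|w|\le2$. Also, $V(0)=0$, $V\ge0$ on $\Gamma$, and $V$ is $\kappa$-Hölder on $|w|\le2$.

The function

$$U(w)=\log|g(w)|-BV(w/R)$$

is upper semicontinuous, and it is subharmonic outside $\Gamma$. On $R\le|w|\le2R$, we have $U\le3B-4B\le-b$. Let $S$ be its maximum on $|w|\le2R$. Since $\log|g(0)|=U(0)\le S$, we are done if $S\le-b$.

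Otherwise, the maximum principle shows that $S=U(w_0)$ for some $w_0\in\Gamma$ with $|w_0|<R$. On the circle $|w-w_0|=Ks$, we have $U(w)\le U(w_0)$. Hölder continuity and (10) then give

$$
\log\frac{|g(w)|}{|g(w_0)|}\le CB\Big(\frac sR\Big)^{\kappa}=Cb_*^{1-\kappa/p}s^\kappa\le C\,C_2^{\kappa-p}s^p ,
$$

where $C$ is independent of $C_2$. Choose $C_2$ so that the last expression is at most $(s^p-1)\log2$. Lemma 5 yields

$$|g(w_0)|\le K^{s^p}e^{-b}+\tfrac12|g(w_0)| .$$

Since $V\ge0$ on $\Gamma$ and $s^p\le Cb_*$, we conclude that $S\le\log|g(w_0)|\le-b+C_*b_*$. ∎

*Step 3:* We obtain the hidden transient by duality. Let $T'\ge1$ and $b=(C_*+1)(T'^{\beta}B)^\gamma$, and suppose that $b\le B$. We claim that there are finitely many complex numbers $F_\alpha$, with $\alpha\ne0$, such that

$$
\sum_\alpha|F_\alpha|\le e^b,\qquad\Big|1-\sum_\alpha F_\alpha e^{-(\alpha\cdot\mu)t}\Big|\le e^{-B}\quad\text{for }0\le t\le T'. \tag{11}
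$$

Let $\mathcal K\subset C([0,T'];\mathbb C)$ consist of the functions at distance less than $e^{-B}$ from some finite sum $\sum F_\alpha e^{-(\alpha\cdot\mu)t}$ with $\sum|F_\alpha|\le e^b$. This set is open, convex, and balanced.

If $1\notin\mathcal K$, the Hahn–Banach theorem gives a continuous linear functional $\mathcal L$ with $\mathcal L(1)=1$ and $|\mathcal L|\le1$ on $\mathcal K$. In particular, $\|\mathcal L\|\le e^B$. The entire function $g(w)=\mathcal L(t\mapsto e^{-wt})$ then satisfies the hypotheses of Lemma 6, with $T'$ in place of $T$. The lemma gives $|g(0)|<1$, contradicting $g(0)=1$. This proves (11).

*Step 4:* We build two plants that no controller can distinguish.

If $p\ge2$ and $\zeta<1$, use the coordinates $\xi_{1,2}=x_1\pm ix_2$ and $\xi_j=x_j$ for $j\ge3$. Otherwise use $\xi=x$, and set $\mu_1=1$ if $p=1$. The equations $\dot\xi_j=-\mu_j\xi_j$ define a real system $\dot x=A_0x$, where $A_0$ is normal and Hurwitz and has damping ratio at least $\zeta$.

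Let $\Xi$ be the closed real ball of radius $1/4$, which is forward invariant. Let $\bar x$ be the real point with $\xi(\bar x)=(1,\dots,1)$. Choose a constant $t_1\ge0$ such that $x(0)=e^{t_1A_0}\bar x\in\Xi$. Put $T'=T+t_1\le CT$, and define $b$ as in Step 3 when $p\ge2$.

If $p=1$ or $b>B$, let $H\equiv e^{-B}/4$. Otherwise, let $H$ be the polynomial in $x$ whose coefficients are the real parts of those of

$$\frac{e^{-b}}4\Big(1-\sum_\alpha F_\alpha\,\xi(x)^\alpha\Big).$$

On the complex ball $|x|\le1/2$, we have $|\xi_j|\le1$ and hence $|H|\le1/2$. Along the trajectory, $\xi(x(t))^\alpha=e^{-(\alpha\cdot\mu)(t+t_1)}$. In all cases, therefore,

$$
|H(x(t))|\le e^{-B}\ \text{ on }[0,T],\qquad \tfrac14e^{-C\min\{B,(T^\beta B)^\gamma\}}\le H(0)\le\tfrac14 . \tag{12}
$$

Consider the two plants with dynamics $\dot x=A_0x$ and outputs

$$h_0(x,z)=\tfrac12|z|^2,\qquad h_1(x,z)=\tfrac12|z|^2+H(x)z_1 .$$

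Both belong to $\mathcal P$ for all $M\ge M_0$, where $M_0$ is independent of $B$ and $T$. Their minimizers are $0$ and $(-H(0),0,\dots,0)$.

Run any controller on the first plant without noise. The resulting input and measurements also form a solution on $[0,T]$ for the second plant, with noise $d(t)=-H(x(t))z_1(t)$. This noise is admissible by (12). The common value $z(T)$ is at distance at least $H(0)/2$ from one of the two minimizers. Together with (12), this proves (9). ∎

### C. Discussion and Examples

**Corollary 1.** Let $M\ge M_0$.

(a) For fixed $T\ge1$ and $\delta\to0$, we have $\log(1/\nu(T,\delta))\asymp(\log(1/\delta))^\gamma$. In particular, a power-law noise gain $\nu\le\delta^c$ is achievable in fixed time if and only if $p=1$.

(b) Fix a sufficiently large $k$. As $\nu\to0$, the least time $T\ge1$ needed to guarantee accuracy $\nu$ under noise $\delta=\nu^k$ is of order $(\log(1/\nu))^{1-1/p}$.

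The constants may depend on $T$ in (a) and on $k$ in (b). □

*Proof:* Part (a) follows from (9), since $\gamma<1$ exactly when $p\ge2$. For (b), let $b=\log(1/\nu)$. Condition (7) holds with $T=b^{1-1/p}$. Conversely, (9) forces $b\le C(T^\beta kb)^\gamma$, which gives the matching lower bound on $T$. ∎

For comparison, waiting for the plant to settle takes a time of order $\log(1/\nu)$. Some values of $\gamma$ follow.

| Damping ratio | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| $\zeta=1$ (real poles) | 1 | 2/3 | 3/5 | 1/2 |
| $\zeta=1/\sqrt2$ | 1 | 1/2 | 3/7 | 1/3 |
| $\zeta=1/2$ | 1 | 2/5 | 1/3 | 1/4 |

The dynamic example of [1] has two states and a double real pole. For the class containing it, obtaining $b$ correct digits by a fixed deadline requires on the order of $b^{3/2}$ digits of sensor precision.

**Remark 1.** Not knowing $M$ costs little asymptotically. The classes increase with $M$, so we can let the design value of $M$ tend to infinity sufficiently slowly with $B$. For fixed $T\ge1$, each plant then has error at most $\exp(-B^\gamma/\log B)$ for all large $B$. □

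**Remark 2.** Analyticity cannot be replaced by finitely many derivative bounds. In Step 4, take $\dot x=-x$, $x(0)=1/4$, and $H(x)=ce^{-kT}\chi(4e^Tx)$. Here $\chi$ is a smooth bump supported in $(-1,1)$, with $\chi(0)=1$. The derivatives of $H$ up to order $k$ are bounded independently of $T$, and $H(x(t))=0$ on $[0,T]$. Even without noise, every controller has error at least $ce^{-kT}/2$ on one of the two plants. For such classes, the obstacle identified in [1] is unavoidable. □

### D. Connections with Existing Results in the Literature

*1) Extremum seeking schemes:* The outer loop follows the sampled-data approach of [4], [5], with Theorem 1 replacing the waiting time. Richardson extrapolation was used in [14] to accelerate the convergence of an ESC loop. The fast schemes [7]–[11] are simpler than ours and exploit additional structure, under which the limit (9) need not apply. In particular, our test plants contain a transient that the input cannot affect.

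*2) Identification and extrapolation:* Noise-free identification of analytic systems from one experiment is studied in [15], [16], and Proposition 1 rests on the same principle. The loss of precision in analytic continuation is quantified in [17], [18], and the half-strip map in Lemma 3 appears in [18]. Those bounds concern arbitrary bounded analytic functions. Using only Lemma 3, up to a time of order $b$, would give the exponent $1/(1+\beta)$. This is strictly smaller than $\gamma$ for every finite $p$.

*3) Proof techniques:* Lemma 4 uses Carleman linearization [19]. Cancelling exponential transients from data goes back to Shanks [20]. Fitting a norm-constrained filter and comparing it with an unknown ideal filter is an idea from [21]; see also [22]. Lemma 5 adapts the interpolation argument of transcendence theory [23], and Step 3 uses the duality familiar from Müntz approximation.

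## VI. Conclusions and Outlook

For analytic plants, the convergence time of extremum seeking can be prescribed in the original time scale, and the achievable accuracy is limited by measurement noise. Theorem 3 determines this limit over all deterministic causal controllers, up to constant factors in the number of correct digits.

Our controller uses a clock and stored samples. Its constants can be very large, because the prediction in Lemma 3 deteriorates quickly as $M$ grows, and we make no claim of numerical practicality. It remains open to find the optimal dependence on $M$, to determine the sharp behavior as $T\to0$, and to attain (9) with a continuous time-invariant controller of fixed dimension.

## References

[1] J. I. Poveda and M. Krstić, "Fixed-time extremum seeking," arXiv:1912.06999, 2019. See also "Nonsmooth extremum seeking control with user-prescribed fixed-time convergence," *IEEE Trans. Autom. Control*, vol. 66, no. 12, 2021.

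[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[3] Y. Tan, D. Nešić, and I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, 2006.

[4] A. R. Teel and D. Popović, "Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming," *Proc. American Control Conference*, 2001.

[5] S. Z. Khong, D. Nešić, Y. Tan, and C. Manzie, "Unified frameworks for sampled-data extremum seeking control: Global optimisation and multi-unit systems," *Automatica*, vol. 49, 2013.

[6] C. T. Yilmaz, M. Diagne, and M. Krstić, "Exponential and prescribed-time extremum seeking with unbiased convergence," arXiv:2401.00300.

[7] W. H. Moase and C. Manzie, "Fast extremum-seeking for Wiener–Hammerstein plants," *Automatica*, vol. 48, 2012.

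[8] H. Liu, Y. Tan, T. Baček, D. Kulić, D. Oetomo, and C. Manzie, "Fast extremum seeking control for a class of generalized Hammerstein systems with the knowledge of relative degree," 2023.

[9] J. J. Palacios Roman, M. van Berkel, M. Heemels, and T. van Keulen, "Stability analysis of fast extremum seeking control for Wiener systems using online complex curve fitting," 2025.

[10] M. Guay and D. Dochain, "A proportional-integral extremum-seeking controller design technique," *Automatica*, vol. 77, 2017.

[11] A. Waterman, M. Guay, and D. Dochain, "Prescribed time dual-mode extremum seeking control," arXiv:2405.06759, 2024.

[12] C. Van Loan, "The sensitivity of the matrix exponential," *SIAM J. Numer. Anal.*, vol. 14, 1977.

[13] K. Yu. Osipenko, "Best approximation of analytic functions from information about their values at a finite number of points," *Math. Notes*, vol. 19, 1976.

[14] J.-H. Metsch, J. Neuhauser, J. Jouffroy, T.-M. Laleg-Kirati, and J. Reger, "Accelerating extremum seeking convergence by Richardson extrapolation methods," 2022.

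[15] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, vol. 12, 1979.

[16] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, "One-shot identification of analytic systems," arXiv:2611.30470, 2026.

[17] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

[18] L. N. Trefethen, "Quantifying the ill-conditioning of analytic continuation," arXiv:1908.11097, 2019.

[19] T. Carleman, "Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires," *Acta Math.*, vol. 59, 1932.

[20] D. Shanks, "Non-linear transformations of divergent and slowly convergent sequences," *J. Math. and Phys.*, vol. 34, 1955.

[21] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," *Proc. Conference on Learning Theory*, 2015.

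[22] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, 2024.

[23] A. O. Gelfond, *Transcendental and Algebraic Numbers*. Dover, 1960.
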